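\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Cclass}{\mathcal{C}(\HS)}
\newcommand{\CCclass}{\mathcal{CC}(\HS)}

\title{A short proof of the general reproducing property in RKHS, with application to derivatives and mean embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Résumé}
\begin{abstract}
Nous simplifions la preuve du théorème d'El-Boukkouri, Garnier et Roustant sur les limites de combinaisons d'opérateurs de composition dans un espace de Hilbert à noyau reproduisant. Une seule identité fournit à la fois le critère de convergence et la norme du représentant, sans passage à la limite dans les formules portant sur le noyau. Jointe à une inégalité sur des sommes finies, elle donne aussi une preuve nettement plus courte de leur théorème sur le plongement moyen.
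\end{abstract}

\renewcommand{\abstractname}{Abstract}
\begin{abstract}
We simplify the proof of the theorem of El-Boukkouri, Garnier and Roustant on limits of combinations of composition operators in a reproducing kernel Hilbert space (RKHS). One identity yields both the convergence criterion and the norm of the representer, so that no kernel formula has to be carried through a limit. Together with an inequality for finite sums, it also gives a much shorter proof of their mean embedding theorem.
\end{abstract}

\section*{Introduction}

In regularized learning, an unknown function $f$ in a RKHS $\HS$ is often observed through the values $Lf(x_i)$ of a linear operator, such as a derivative or an average. The representer theorem \cite{KW} reduces the estimation of $f$ to a finite-dimensional problem, provided that each observation is a scalar product:
\begin{equation}\label{eq:rep}
\forall f\in\HS:\qquad Lf(x)=\langle f,\widetilde L(x)\rangle
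\end{equation}
for some $\widetilde L(x)\in\HS$, called the representer of $L$ at $x$.

El-Boukkouri, Garnier and Roustant \cite{EGR} study \eqref{eq:rep} when $L$ is a limit of finite combinations $L_n$ of composition operators. Their main result, Theorem~\ref{thm:main} below, characterizes the convergence of the representers of $L_n$ in terms of the kernel, and computes the norm of the limit. Their proof, the only one we know of, has three stages. It computes the scalar products of the representers of the $L_n$, applies the Loève criterion, and then passes to the limit in each formula of the first stage to obtain the norm. (Numbering and comparisons refer to the arXiv version of \cite{EGR}.)

In this paper, we remove the third stage. The scalar product formula needs nothing but the existence of representers, so it can be proved once, in two lines, and applied to $L$ exactly as to $L_n$. What remains uses only the reproducing property, the continuity of the scalar product and the completeness of $\HS$. The ingredients are classical. The formula is standard in generalized interpolation, see \cite[Ch.~16]{Wendland} and \cite[Lemma~2.2 and (27)]{FT}, and the Cauchy argument is that of Loève \cite{Loeve,CL}, also used in \cite{EGR}. Since the original proof is short, the saving at this point is modest. We check, however, that the two steps we keep are themselves contained in the statement.

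The saving is larger in the applications. Firstly, the derivative reproducing property takes a few lines. Secondly, for the mean embedding, we obtain the representer first and compute with the kernel only afterwards. One Cauchy--Schwarz inequality then replaces the scalar products of truncated embeddings, the two-parameter tail estimate and the second use of the Loève criterion in \cite{EGR}. All three theorems of \cite{EGR} are proved under their original assumptions, and no result of that paper is used.

\section{Reproducing property for limits of operators}

Let $\HS$ be a RKHS of real-valued functions on a set $\X$, with kernel $K$. Thus $K$ is symmetric, $K(x,\cdot)\in\HS$, and $f(x)=\langle f,K(x,\cdot)\rangle$ for all $f\in\HS$ and $x\in\X$.

\subsection{Main result}

We keep the notation of \cite{EGR}. By an operator we mean a linear map from $\HS$ to the space of all real-valued functions on $\X$.

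\begin{definition}
The class $\CCclass$ consists of the operators of the form
\[
Lf=\sum_{i=1}^q\alpha_i\,f\circ v_i,\qquad \alpha_i\in\R,\quad v_i:\X\to\X .
\]
The class $\Cclass$ consists of the operators $L$ for which some sequence $(L_n)$ in $\CCclass$ satisfies $L_nf(x)\to Lf(x)$ for all $f\in\HS$ and $x\in\X$.
\end{definition}

An operator of $\CCclass$ satisfies \eqref{eq:rep} with $\widetilde L(x)=\sum_i\alpha_iK(v_i(x),\cdot)$. An operator acts on the left or right variable of a function $F:\X\times\X\to\R$ by
\[
L^\ell F(x,y)=L\big(F(\cdot,y)\big)(x),\qquad L^rF(x,y)=L\big(F(x,\cdot)\big)(y),
\]
whenever the section concerned lies in $\HS$. A double sequence is said to converge if it has a finite limit as $\min(n,m)\to\infty$.

\begin{theorem}[{\cite[Theorem~1]{EGR}}]\label{thm:main}
For a sequence $(L_n)$ in $\CCclass$, the following are equivalent:
\begin{itemize}
\item[(i)] for every $x\in\X$, the double sequence $L_n^\ell L_m^rK(x,x)$ converges;
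\item[(ii)] for every $x\in\X$, the sequence $\widetilde{L_n}(x)$ has a limit $\widetilde L(x)$ in $\HS$.
\end{itemize}
When they hold, $Lf(x):=\lim_nL_nf(x)$ exists for all $f\in\HS$ and $x\in\X$, which defines $L\in\Cclass$. Moreover, each linear form $f\mapsto Lf(x)$ is continuous, and
\[
Lf(x)=\langle f,\widetilde L(x)\rangle,\qquad \|\widetilde L(x)\|^2=L^\ell L^rK(x,x).
\]
\end{theorem}

\begin{proof}
Fix $x\in\X$, and let $A,B$ be any operators having representers $a,b$ at $x$. For every $z\in\X$ we have $B^rK(z,x)=\langle K(z,\cdot),b\rangle=b(z)$. Hence
\begin{equation}\label{eq:gram}
B^rK(\cdot,x)=b\in\HS\qquad\text{and}\qquad A^\ell B^rK(x,x)=Ab(x)=\langle a,b\rangle .
\end{equation}
With $h_n=\widetilde{L_n}(x)$, the double sequence in (i) is therefore $\langle h_n,h_m\rangle$. If it tends to $c$, then
\begin{equation}\label{eq:cauchy}
\|h_n-h_m\|^2=\langle h_n,h_n\rangle-2\langle h_n,h_m\rangle+\langle h_m,h_m\rangle\longrightarrow c-2c+c=0,
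\end{equation}
so $(h_n)$ converges. Conversely, if $h_n\to h$, then $\langle h_n,h_m\rangle\to\|h\|^2$, and also $L_nf(x)=\langle f,h_n\rangle\to\langle f,h\rangle$ for every $f\in\HS$. Thus $Lf(x)=\langle f,h\rangle$, which is continuous in $f$, and \eqref{eq:gram} with $A=B=L$ is the norm formula.
\end{proof}

\begin{remark}\label{rem:families}
The argument \eqref{eq:cauchy} applies equally to a family indexed by a real number $t\to0$, or by partitions whose mesh tends to $0$, since the Cauchy criterion holds for such limits in a complete space. Such a family therefore converges in $\HS$ as soon as its pairwise scalar products converge.
\end{remark}

\begin{remark}
Any proof of Theorem~\ref{thm:main} establishes the Loève criterion, as well as the norm identity in \eqref{eq:gram} for every continuous linear form.

For the first, let $(g_n)$ be a sequence in a real Hilbert space, and take $\X=\N$, $K(n,m)=\langle g_n,g_m\rangle$ and $L_nf(x)=f(n)$. Then $\|\widetilde{L_n}(x)-\widetilde{L_m}(x)\|=\|g_n-g_m\|$, so the theorem says that $(g_n)$ converges if and only if $\langle g_n,g_m\rangle$ does.

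For the second, every $h\in\HS$ is a limit of finite combinations of sections $K(z,\cdot)$, because only $0$ is orthogonal to all of them. Taking constant maps $v_i$, the theorem applies to $Lf(x)=\langle f,h\rangle$ and gives $L^\ell L^rK(x,x)=\|h\|^2$.
\end{remark}

\begin{remark}
Since \eqref{eq:gram} involves no approximation, the last two formulas of the theorem hold for \emph{every} $L\in\Cclass$, whether or not its defining sequence satisfies (i). Indeed, a pointwise limit of a sequence of continuous linear forms on $\HS$ is continuous by the Banach--Steinhaus theorem. It therefore has a Riesz representer $\widetilde L(x)$, to which \eqref{eq:gram} applies. For the derivative operator, this conclusion is in \cite{Barp}. What (i) adds is the convergence in norm of the representers. This can fail: on $\HS=\ell^2(\N)$, the operators $L_nf(x)=f(n)$ tend to $0$ pointwise, while their representers are orthonormal.
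\end{remark}

\section{Reproducing Property for the Derivative}

The derivative reproducing property is classical when the cross derivative of $K$ is continuous everywhere \cite[Cor.~4.36]{SC}. In \cite{EGR}, continuity is required only near the diagonal, and the proof estimates a double integral along arbitrary sequences of increments. The usual mean value argument (see \cite[\S4.3]{SC}) is local, and gives this version directly. We write $\partial_1,\partial_2$ for the derivatives in the first and second variables.

\begin{theorem}[{\cite[Theorem~2]{EGR}}]\label{thm:der}
Let $\X\subset\R$ be open and non-empty. Suppose that $K$ is $C^1$, and that $\partial_1\partial_2K$ exists and is continuous near the diagonal. Then, for every $x\in\X$:
\begin{itemize}
\item[(a)] $\partial_1K(x,\cdot)\in\HS$ and $\|\partial_1K(x,\cdot)\|^2=\partial_1\partial_2K(x,x)$;
\item[(b)] every $f\in\HS$ is differentiable at $x$, with $f'(x)=\langle f,\partial_1K(x,\cdot)\rangle$. In particular, $f\mapsto f'(x)$ is continuous.
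\end{itemize}
\end{theorem}

\begin{proof}
For small $t\neq0$, put $h_t=\big(K(x+t,\cdot)-K(x,\cdot)\big)/t$. Apply the mean value theorem to $v\mapsto K(x+s,v)-K(x,v)$, and then in the first variable. For small $s,t\neq0$, this gives $\eta$ between $x$ and $x+t$, and $\xi$ between $x$ and $x+s$, such that
\[
\langle h_s,h_t\rangle=\frac{\partial_2K(x+s,\eta)-\partial_2K(x,\eta)}{s}=\partial_1\partial_2K(\xi,\eta).
\]
This tends to $\partial_1\partial_2K(x,x)$ as $s,t\to0$. By Remark~\ref{rem:families}, $h_t$ has a limit $h\in\HS$, and $\|h\|^2=\partial_1\partial_2K(x,x)$. For $f\in\HS$,
\[
\frac{f(x+t)-f(x)}{t}=\langle f,h_t\rangle\longrightarrow\langle f,h\rangle .
\]
Taking $f=K(\cdot,y)$ shows that $h(y)=\partial_1K(x,y)$, and both claims follow.
\end{proof}

\section{Mean Embedding}

Let $p$ be a probability density on $\X\subset\R$. Its mean embedding is the representer of $f\mapsto\int_\X fp$. When $\int_\X\sqrt{K(x,x)}\,p(x)\,dx$ is finite, the standard proof bounds this linear form and applies the Riesz theorem \cite[Lemma~2]{Oates}. We show that the same plan works under the weaker integrability condition of \cite{EGR}, in their setting of improper Riemann integrals \cite[Ch.~11]{Zorich}.

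\begin{definition}
A subset of $\R^d$ is \emph{admissible} if it is bounded and has a Lebesgue-null boundary. The Riemann integral over such a set is that of the extension by zero over a box containing it. An \emph{exhaustion} of $Y\subset\R^d$ is an increasing sequence $(Y_s)$ of admissible sets with union $Y$. The \emph{improper integral} $\int_Yg$ is the limit of $\int_{Y_s}g$, provided that it exists, is finite, and is the same for all exhaustions on whose members $g$ is Riemann integrable.
\end{definition}

As in \cite{EGR}, it is understood that $\X$ has an exhaustion, so that integrals over $\X$ make sense. We use two standard facts.
\begin{itemize}
\item[(R1)] A function on an admissible set is Riemann integrable if and only if it is bounded and continuous almost everywhere \cite[\S11.2.2]{Zorich}. Its Riemann and Lebesgue integrals then agree.
\item[(R2)] Let $g$ be Riemann integrable on every admissible subset of $Y$, with $\int_{Y_s}|g|$ bounded along some exhaustion. Then $g$ is Lebesgue integrable on $Y$, by monotone convergence. Its improper integral exists and equals its Lebesgue integral, by dominated convergence.
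\end{itemize}

\begin{theorem}[{\cite[Theorem~3]{EGR}}]\label{thm:mean}
Suppose that $K$ and $p$ are continuous almost everywhere and bounded on bounded subsets of $\X\times\X$ and $\X$ respectively. Suppose also that the improper integral
\[
M=\iint_{\X\times\X}|K(x,y)|\,p(x)p(y)\,dx\,dy
\]
exists. Then:
\begin{itemize}
\item[(a)] the improper integral $\mu_p(x)=\int_\X K(x,y)p(y)\,dy$ exists for every $x\in\X$, the function $\mu_p$ lies in $\HS$, and $\|\mu_p\|^2=\iint_{\X\times\X}K(x,y)p(x)p(y)\,dx\,dy$;
\item[(b)] for every $f\in\HS$, the improper integral $\mathbb{E}_{X\sim p}[f(X)]=\int_\X fp$ exists and equals $\langle f,\mu_p\rangle$. In particular, it is continuous in $f$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $G(x,y)=K(x,y)p(x)p(y)$. By (R1), $G$ and $|G|$ are Riemann integrable on all admissible subsets of $\X\times\X$, so (R2) applies to both.

Let $f\in\HS$, and let $E\subset\X$ be admissible. Fix a compact interval containing $E$. For a partition $P$ of this interval, with cells of lengths $\ell_i$ and arbitrary tags $t_i$, set
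\[
w_i=\ell_i\,p(t_i),\qquad h_P=\sum_iw_iK(t_i,\cdot),
\]
keeping only the indices with $t_i\in E$. Then $\langle h_P,h_Q\rangle$ is a Riemann sum for $\iint_{E\times E}G$, so it converges as both meshes tend to $0$. By Remark~\ref{rem:families}, $h_P$ converges, and hence so do the Riemann sums $\sum_iw_if(t_i)=\langle f,h_P\rangle$. Thus $fp$, and with it $|f|p$, is Riemann integrable on $E$.

Let $\varepsilon_i$ be the sign of $f(t_i)$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_iw_i|f(t_i)|\Big)^2=\Big\langle f,\sum_i\varepsilon_iw_iK(t_i,\cdot)\Big\rangle^2\le\|f\|^2\sum_{i,j}w_iw_j|K(t_i,t_j)| .
\]
As the mesh tends to $0$, the last sum tends to $\iint_{E\times E}|G|\le M$. Therefore
\begin{equation}\label{eq:L1}
\int_E|f|\,p\le\sqrt M\,\|f\|\qquad\text{for every admissible }E\subset\X .
\end{equation}

By (R2) and \eqref{eq:L1}, the improper integral $Lf=\int_\X fp$ exists and is a continuous linear form on $\HS$. Let $\mu$ be its Riesz representer. Viewing $Lf$ as a constant function, \eqref{eq:gram} with $A=B=L$ reads
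\[
\mu=\int_\X K(\cdot,y)p(y)\,dy=\mu_p,\qquad \|\mu\|^2=\int_\X\Big(\int_\X G(x,y)\,dy\Big)dx .
\]
The last integral equals $\iint_{\X\times\X}G$ by (R2) and Fubini's theorem.
\end{proof}

\begin{remark}
The convergence of $h_P$ is the classical criterion for Riemann integrability in quadratic mean \cite{Loeve,CL}, and it is also the first step in \cite{EGR}. The two proofs differ from \eqref{eq:L1} onwards. The choice of signs is a finite version of the duality argument of Carmeli, De Vito and Toigo \cite[Prop.~5]{CDT}, which gives (b) for Lebesgue integrals when $\HS$ is separable. Working with finite sums avoids both vector-valued Lebesgue integrals and separability. The latter does not follow from the present assumptions, as a familiar example shows (compare \cite[Example~1]{CDT}).
\end{remark}

\begin{example}[Mean embedding in a non-separable RKHS]
Let $\X=[0,1]$ and $p=1$, and let $K(x,y)$ equal $1$ if $x=y$ and $0$ otherwise. This kernel is bounded and continuous off the diagonal, so Theorem~\ref{thm:mean} applies, with $M=0$ and $\mu_p=0$. The sections $K(x,\cdot)$ form an uncountable orthonormal family, so $\HS$ is not separable.
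\end{example}

\end{document}
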